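# A Short Analysis of Sample-Based Online Generalized Assignment with Unknown Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

We revisit the online $D$-dimensional *Generalized Assignment Problem* with Poisson arrivals of *unknown* rates and historical data. The main theorem of Li, Wang and Yan gives a six-parameter competitive ratio for a five-phase algorithm, and its proof uses twenty-two lemmas. We show by counterexamples that the theorem needs a correction. We then prove its parametric bound for a corrected algorithm with the same phases and parameters, using four short lemmas. The central lemma is an induction on the last arrival and serves all phases at once. The proof needs no tail bound on the estimated rates and no large-horizon approximation, and the guarantee has no failure probability.

*Key words:* Online Resource Allocation, Poisson Arrivals, Backward Analysis, Competitive Ratio

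## 1. Introduction

In the online Generalized Assignment Problem (GAP), items arrive one at a time, and each must be placed in a bin at once or turned away. A placement earns a reward and uses up part of the bin's capacity in each of $D$ dimensions. For example, a cloud provider places jobs that need processors and memory on its servers, and can estimate future demand only from past requests.

Li et al. (2023), henceforth LWY, study this problem under Poisson arrivals with unknown rates. Their algorithm has a sampling phase, two phases for heavy edges and two for light edges. Their Theorem 1 asserts that, with a specified probability, its competitive ratio is at least $\min\{F^H,F^L\}$, optimized over six parameters. Each phase is analyzed separately, by means of concentration bounds, a rearrangement inequality and approximations for a long horizon.

In this paper, we obtain the bound from a single argument. In each phase we define a matrix $z$ of offer rates. The capacity used by $z$ bounds the chance that a bin is blocked (Lemma 1), and the value of $z$ is the rate at which reward is offered (Lemma 2). Since $z$ is a scaled solution of a packing program, or an average of such solutions, both quantities are easy to bound (Lemmas 3 and 4). Integrating over time gives $F^H$ and $F^L$.

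**Scope of the result.** We do not prove the theorem verbatim, because it is false as printed (Section 4). We make three corrections.

1. *The data are never frozen.* LWY fix the estimated rates at the start of each LP phase, and fix the sample once it spans a full horizon. We renew both at every arrival. A frozen sample violates the bound even at the optimal parameters (Proposition 1).
2. *The light LP uses the original capacities.* With the unused capacities, as in LWY, the ratio can tend to zero (Proposition 2).
3. *One factor of the bound is replaced by its positive part.* This lowers the bound only where the printed formula multiplies two negative factors (Section 4.3).

Our proof also relies on renewing the estimated rates, but we have no counterexample showing that this part of the first correction is necessary.

### 1.1. Related Work

Our argument descends from work on the random-order model. Kesselheim et al. (2013) solve a matching problem at each arrival and analyze it by exposing the arrivals backwards. Kesselheim et al. (2014) extend the method to GAP by separating heavy from light edges. Naori and Raz (2019) serve heavy edges before light ones and obtain the ratio $e^{-1/4}/(4D+2)$. Their proof is the closest to ours, and our treatment of light edges by Markov's inequality is theirs. For $D=1$, Klimm and Knaack (2025) reach $(1-\ln 2)/2$.

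A second line of work uses historical data. We take the idea of drawing a fresh subsample at every arrival from Correa et al. (2019) and Kaplan et al. (2020). Lemma 3.4 of the latter is a discrete, single-choice antecedent of our Lemma 1. Zhang et al. (2022) and Liu et al. (2023) study matching and GAP with history in random order. Offers guided by a program on expected demand go back to Feldman et al. (2009), and re-solving such a program is a familiar device in revenue management (e.g., Bumpensanti and Wang 2020).

The five phases, their programs and the formulas for $F^H$ and $F^L$ are due to LWY. We contribute the counterexamples and an exact continuous-time form of the backward argument that also covers the LP phases.

## 2. Preliminaries

There is a finite set $U$ of bins and a set $V$ of $m$ item types. Bin $u$ has capacity $C_u^d$ in dimension $d\in\{1,\dots,D\}$. Placing a type-$v$ item in $u$ earns $w_{uv}\ge0$ and consumes $r_{uv}^d\ge 0$. The pair $(u,v)$ is an *edge* if the item fits in the empty bin. We write $w\cdot x=\sum_{u,v}w_{uv}x_{uv}$ and $x^+=\max\{x,0\}$.

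We rescale time so that the horizon is $[0,1)$. The types arrive by independent Poisson processes with unknown rates $\lambda_v>0$. Let $N=\min_v\lambda_v$, which is the quantity $\min_v\lambda_vT$ of LWY.

**Historical data.** The processes start at time $-h$, where $h\in[0,1]$. Items arriving before time $0$ are observed but cannot be packed. The vector $n(t)$ counts the arrivals of each type in $[-h,t)$, and $e_v$ is the unit vector of type $v$.

**Competitive ratio.** ALG is the algorithm's expected reward, averaged over the history, the online arrivals and its own coins. OPT is the expected value of the best packing of the online arrivals. The competitive ratio is at least $c$ if $\mathrm{ALG}\ge c\cdot\mathrm{OPT}$ on every instance under consideration.

**Offer rules.** An *offer rule* is a family of measurable functions $p_{uv}(t,n)\ge0$ with $\sum_up_{uv}(t,n)\le1$. A type-$v$ item arriving at time $t$ is offered to at most one bin. Using fresh coins, bin $u$ is chosen with probability $p_{uv}(t,n(t)+e_v)$, and the item is packed there if it fits. Thus offers do not depend on the contents of the bins. The *offer rates* of the rule are

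$$z_{uv}(t,n)=\frac{n_v\,p_{uv}(t,n)}{h+t}.$$

### 2.1. Important Lemmas

The next two lemmas hold for every offer rule. All proofs appear in the appendices.

**Lemma 1 (Blocking).** *Fix a bin $u$ and sizes $c_v\ge0$. Let $g$ be a bounded measurable function with $\sum_vc_vz_{uv}(s,n)\le g(s)$ for all $s$ and $n$, and let $G(t)=\int_{-h}^tg$. Let $X(t)$ be the total size of the items offered to $u$ before time $t$. Then:*

*(i) $\mathbb E[X(t)\mid n(t)]\le G(t)$;*

*(ii) if every $c_v=1$, then $\Pr[X(t)=0\mid n(t)]\ge e^{-G(t)}$.*

**Lemma 2 (Reward).** *Suppose that, for every $u$ and $t$ and conditionally on $n(t)$, with probability at least $\sigma(t)$ bin $u$ has room for any item that the rule can offer it at time $t$. Then*

$$\mathrm{ALG}\ge\int_0^1\sigma(t)\,\mathbb E\big[w\cdot z(t,n(t))\big]\,dt.$$

## 3. Online Multidimensional GAP

An edge is *light* if $r_{uv}^d\le C_u^d/2$ for all $d$, and *heavy* otherwise. Let $\mathrm{OPT}^H$ and $\mathrm{OPT}^L$ be the expected optima when only heavy or only light edges are allowed. Splitting an optimal packing by the class of its edges gives

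$$\mathrm{OPT}\le\mathrm{OPT}^H+\mathrm{OPT}^L.\tag{1}$$

Two items in one bin cannot both use more than half of the same dimension. Hence a bin holds at most $D$ items along heavy edges, and at most one of each type.

For a supply vector $S\ge0$ we use three programs. Each maximizes $w\cdot x$ subject to $x\ge0$, to $\sum_ux_{uv}\le S_v$ for all $v$, and to the following restrictions.

| Program | Support of $x$ | Constraints at bin $u$ |
|---|---|---|
| $LP^H(S)$ | heavy edges | $\sum_vx_{uv}\le D$ and $x_{uv}\le1$ |
| $M(S)$ | heavy edges | $\sum_vx_{uv}\le1$ and $x_{uv}\in\{0,1\}$ |
| $LP^L(S)$ | light edges | $\sum_vr_{uv}^dx_{uv}\le C_u^d$ for all $d$ |

Ties are broken by any fixed measurable function of $S$. For a sample with counts $S$, the programs $M(S)$ and $LP^L(S)$ are the matching and packing problems of LWY with identical items grouped together. Such items share the solution equally, as the symmetry arguments of LWY also require.

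---

**Algorithm 1** Five-phase algorithm with renewed data

**Parameters:** $0\le\alpha\le\beta\le\eta\le\theta\le1$ and $\gamma,\gamma'\in[0,1]$.

When a type-$v$ item arrives at time $t$, reject it if $t<\alpha$ (sampling phase). Otherwise:

1. Set $n=n(t)+e_v$, $\hat\lambda=n/(h+t)$ and $\ell(t)=\min\{1,h+t\}$.
2. Form a sample that contains the new item and, independently with probability $\ell(t)/(h+t)$, each earlier item. Let $S$ be its vector of counts.
3. Compute an optimal solution $x$ of the program listed below, make the offer, and pack the item if it fits.

| Phase | Time | Program | Probability of an offer to $u$ |
|---|---|---|---|
| Heavy LP | $[\alpha,\beta)$ | $LP^H((1-\alpha)\hat\lambda)$ | $\gamma x_{uv}/((1-\alpha)\hat\lambda_v)$ |
| Heavy maximum matching | $[\beta,\eta)$ | $M(S)$ | $x_{uv}/S_v$ |
| Light LP | $[\eta,\theta)$ | $LP^L((1-\eta)\hat\lambda)$ | $\gamma' x_{uv}/((1-\eta)\hat\lambda_v)$ |
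| Light maximum packing | $[\theta,1)$ | $LP^L(S)$ | $x_{uv}/S_v$ |

---

By the supply constraints, Algorithm 1 is an offer rule.

LWY state their guarantee for $0<\delta<1$, with probability at least

$$\pi=1-2m\delta-me^{-(h+\alpha)N/8}-me^{-(h+\eta)N/8}.$$

This is vacuous unless $\delta<1/2$ and $h+\alpha>0$, so we assume both. Define

$$\Delta=\sqrt{\frac{8\ln(1/\delta)}{(h+\alpha)N}},\qquad\Delta'=\sqrt{\frac{8\ln(1/\delta)}{(h+\eta)N}}.$$

We summarize each phase by a consumption rate $a(t)$ and a reward rate $b(t)$.

| Time | $a(t)$ | $b(t)$ |
|---|---|---|
| $[\alpha,\beta)$ | $\gamma(1+\Delta)D/(1-\alpha)$ | $\gamma(1+\Delta)(1-3\Delta)$ |
| $[\beta,\eta)$ | $1/\ell(t)$ | $1/D$ |
| $[\eta,\theta)$ | $\gamma'(1+\Delta')/(1-\eta)$ | $\gamma'(1-2\Delta')^+$ |
| $[\theta,1)$ | $1/\ell(t)$ | $1$ |

The analysis needs only the following properties, for all $u$, $d$ and $n$:

$$\sum_vz_{uv}(t,n)\le a(t),\qquad\mathbb E[w\cdot z(t,n(t))]\ge b(t)\,\mathrm{OPT}^H;\tag{H}$$

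$$\sum_vr^d_{uv}z_{uv}(t,n)\le a(t)\,C_u^d,\qquad\mathbb E[w\cdot z(t,n(t))]\ge b(t)\,\mathrm{OPT}^L.\tag{L}$$

### 3.1. LP Phases

In these phases $z$ is a constant multiple of the LP solution, and the variance of $\hat\lambda$ controls the loss from estimation.

**Lemma 3.** *Property (H) holds on $[\alpha,\beta)$, and property (L) holds on $[\eta,\theta)$.*

### 3.2. Maximum Matching and Maximum Packing Phases

In these phases $z$ is the average optimal solution on a sample of duration $\ell(t)$, divided by $\ell(t)$.

**Lemma 4.** *Property (H) holds on $[\beta,\eta)$, and property (L) holds on $[\theta,1)$.*

### 3.3. Parametric Competitive Ratio Analysis

Let $A(t)=\int_\alpha^ta$ and $B(t)=\int_\eta^ta$. The four lemmas combine to give the main result.

**Theorem 1.** *For every instance and every choice of parameters as above, Algorithm 1 satisfies $\mathrm{ALG}\ge F^H\,\mathrm{OPT}^H+F^L\,\mathrm{OPT}^L$, where*

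$$F^H=\int_\alpha^\eta b(t)e^{-A(t)}dt,\qquad F^L=e^{-A(\eta)}\int_\eta^1b(t)\big(1-2DB(t)\big)dt.\tag{2}$$

*Hence its competitive ratio is at least $\min\{F^H,F^L\}$, and optimizing the parameters gives $\max_{\alpha,\beta,\eta,\theta,\gamma,\gamma'}\min\{F^H,F^L\}$. Explicitly,*

$$F^H=f_\alpha^\beta+q_\alpha^\beta f_\beta^\eta,\qquad F^L=q_\alpha^\beta q_\beta^\eta\,(f_\eta^\theta+f_\theta^1),$$

*where, with $0/0$ read as $0$ for an empty phase,*

$$q_\alpha^\beta=e^{-\gamma(1+\Delta)D\frac{\beta-\alpha}{1-\alpha}},\qquad f_\alpha^\beta=\tfrac1D(1-3\Delta)(1-\alpha)(1-q_\alpha^\beta),$$

$$q_\eta^\theta=\gamma'(1+\Delta')\tfrac{\theta-\eta}{1-\eta},\qquad f_\eta^\theta=(1-2\Delta')^+\gamma'(\theta-\eta)(1-Dq_\eta^\theta),$$

$$\big(q_\beta^\eta,\;Df_\beta^\eta\big)=\begin{cases}\left(\frac{h+\beta}{h+\eta},\ (h+\beta)\ln\frac{h+\eta}{h+\beta}\right),&\eta\le1-h,\\[3pt]\left((h+\beta)e^{1-h-\eta},\ (h+\beta)\big(\ln\frac1{h+\beta}+1-e^{1-h-\eta}\big)\right),&\beta\le1-h<\eta,\\[3pt]\left(e^{\beta-\eta},\ 1-e^{\beta-\eta}\right),&1-h<\beta,\end{cases}$$

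$$f_\theta^1=-2D(1-\theta)q_\eta^\theta+\begin{cases}(1+2D)(1-h-\theta)+2D(1+h)\ln(h+\theta)+h-Dh^2,&\theta\le1-h,\\(1-\theta)(1-D(1-\theta)),&\theta>1-h.\end{cases}$$

Apart from the positive part, these are the expressions in Theorem 1 of LWY. No exceptional event is excluded, so their probability $\pi$ is replaced by one. For online matching there are no light edges, and $D=\eta=\theta=1$ gives the ratio $F^H$ of their Corollary 1.

## 4. Analysis for Special Cases

This section explains the corrections and is not used to prove Theorem 1. The *original algorithm* of LWY differs from Algorithm 1 in three respects:

- Its sample consists of the new item and all arrivals before time $\min\{t,1-h\}$.
- It estimates the rates and solves the LP once, at the start of each LP phase. We read their estimator as arrivals per unit time; their Lemma 2 misprints it as the reciprocal.
- Its light LP phase uses the capacities remaining at time $\eta$.

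Rewards are nonnegative, so a ratio $c$ on an event of probability at least $\pi$ would imply

$$\mathrm{ALG}\ge\pi\,c\cdot\mathrm{OPT}.\tag{3}$$

### 4.1. A frozen sample

After time $1-h$, all offers in the original matching phase depend on the same sample. They are therefore not independent, as the proofs of Lemmas 17 and 18 of LWY assume.

**Proposition 1.** *Let $D=h=1$ and $\delta=e^{-N/100}$. Then $\max\min\{F^H,F^L\}=1/5$. For large $N$ and every maximizing choice of parameters, the original algorithm violates (3) with $c=1/5$ on an instance with one bin and one type. With $m$ types and a suitable tie-breaking rule, its ratio at these parameters is at most $1/m+o(1)$ as $N\to\infty$.*

### 4.2. Unused capacities

The proof of Lemma 10 of LWY equates the value of the light LP with the value it places in empty bins. However, the LP may prefer fractions of occupied bins in which no whole item fits.

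**Proposition 2.** *Fix $D=2$, $h\in[0,1]$, $0<\alpha<\beta=\eta<\theta=1$, $\gamma=1$, $\gamma'=1/4$ and $\delta=1/12$. There are instances with three types and $N\to\infty$ on which $\pi\min\{F^H,F^L\}$ has a positive limit, while the original algorithm has $\mathrm{ALG}/\mathrm{OPT}\to0$ under every tie-breaking rule.*

### 4.3. Large estimation error

Take $D=h=1$, $\alpha=\beta=0$, $\eta=0.9$ and $\theta=\gamma'=1$. Fix a large $N$ and let $\delta\to0$. Without the positive part, $f_\eta^\theta=\Delta'(2\Delta'-1)/10$ tends to infinity, so the claimed ratio is at least $F^H=1-e^{-0.9}>0.59$.

Yet with one type and sufficiently many bins, the ratio is at most $\eta+o(1)$ if all edges are heavy, and at most $1-\eta+o(1)$ if all are light. Thus no choice of parameters guarantees more than $1/2$.

## 5. Conclusions

When offers depend only on the time and the arrival counts, one backward induction controls blocking in every phase, and the bound of LWY reduces to the two integrals in (2). We leave open whether the exact bound survives if the rates are estimated only once per LP phase, with the other corrections in place.

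## Appendix A: Missing proofs in Section 2

### A.1. Proof of Lemma 1

Condition on $n(t)=n$. We use induction on $k=\sum_vn_v$, for all $t$ simultaneously. For $k=0$ we have $X(t)=0$, and both claims hold.

For $k\ge1$, the $k$ items have independent uniform arrival times in $[-h,t)$. The last arrival time $s$ has density $k(h+s)^{k-1}/(h+t)^k$. So every absolutely continuous $\varphi$ satisfies

$$\mathbb E\Big[\varphi(s)+\frac{h+s}k\varphi'(s)\Big]=\frac1{(h+t)^k}\int_{-h}^t\frac{d}{ds}\Big[(h+s)^k\varphi(s)\Big]ds=\varphi(t).\tag{4}$$

Given $s$, the last item has type $v$ with probability $n_v/k$. Its expected contribution to $X(t)$ is therefore

$$\sum_v\frac{n_v}kc_vp_{uv}(s,n)=\frac{h+s}k\sum_vc_vz_{uv}(s,n)\le\frac{h+s}kg(s).$$

Given $s$ and $v$, the earlier arrivals are distributed as the process on $[-h,s)$ conditioned on $n(s)=n-e_v$. They and their coins are independent of the last item's coins. The induction hypothesis applies to them, with bounds that do not depend on $v$.

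For (i), applying (4) with $\varphi=G$ gives

$$\mathbb E[X(t)\mid n(t)=n]\le\mathbb E\Big[G(s)+\frac{h+s}kg(s)\Big]=G(t).$$

For (ii), applying (4) with $\varphi=e^{-G}$ gives

$$\Pr[X(t)=0\mid n(t)=n]\ge\mathbb E\Big[e^{-G(s)}\Big(1-\frac{h+s}kg(s)\Big)\Big]=e^{-G(t)}.\qquad\square$$

### A.2. Proof of Lemma 2

Type $v$ arrives at rate $\lambda_v$, independently of the past. Hence

$$\mathrm{ALG}=\int_0^1\sum_{u,v}w_{uv}\lambda_v\,\mathbb E\big[p_{uv}(t,n(t)+e_v)\,\mathbf 1\{v\text{ fits in }u\text{ just before }t\}\big]dt.$$

After conditioning on $n(t)$, replacing the indicator by $\sigma(t)$ gives a lower bound. A Poisson variable $K$ of mean $\mu$ satisfies $\mu\,\mathbb E[f(K+1)]=\mathbb E[Kf(K)]$. Applied to $K=n_v(t)$, whose mean is $(h+t)\lambda_v$, this gives

$$\lambda_v\,\mathbb E[p_{uv}(t,n(t)+e_v)]=\mathbb E[z_{uv}(t,n(t))].\qquad\square$$

## Appendix B: Missing proofs in Section 3

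### B.1. Proof of Lemma 3

Let $t\in[\alpha,\beta)$. By definition, $z(t,n)=\gamma x/(1-\alpha)$, where $x$ solves $LP^H((1-\alpha)\hat\lambda)$ with $\hat\lambda=n/(h+t)$. The bin constraints give the first half of (H).

For the second half, take $n=n(t)$. Let $x^*_{uv}$ be the expected number of type-$v$ items in bin $u$ in an optimal heavy-only packing of the online arrivals. Averaging the constraints obeyed by each realization shows that $x^*$ is feasible for $LP^H(\lambda)$, and its value is $\mathrm{OPT}^H$. Consequently,

$$\Big((1-\alpha)\min\{1,\hat\lambda_v/\lambda_v\}\,x^*_{uv}\Big)_{u,v}$$

is feasible for $LP^H((1-\alpha)\hat\lambda)$. The ratio $\hat\lambda_v/\lambda_v$ has mean $1$ and variance at most $1/((h+\alpha)N)$, so

$$\mathbb E\min\{1,\hat\lambda_v/\lambda_v\}=1-\tfrac12\mathbb E\big|\hat\lambda_v/\lambda_v-1\big|\ge1-\frac1{2\sqrt{(h+\alpha)N}}\ge1-\Delta.$$

The last step uses $\delta<1/2$. Thus $\mathbb E[w\cdot z]\ge\gamma(1-\Delta)\mathrm{OPT}^H\ge b(t)\,\mathrm{OPT}^H$.

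For $t\in[\eta,\theta)$, repeat the argument with $LP^L,\eta,\gamma',\Delta'$ in place of $LP^H,\alpha,\gamma,\Delta$. It gives the first half of (L). Since $w\cdot z\ge0$, it also gives $\mathbb E[w\cdot z]\ge\gamma'(1-\Delta')^+\mathrm{OPT}^L\ge b(t)\,\mathrm{OPT}^L$. $\square$

### B.2. Proof of Lemma 4

Write $\ell=\ell(t)$ and $\rho=\ell/(h+t)$, and let $x(\cdot)$ be the solution of the phase's program. Given $n$, form the counts $S'$ by keeping *every* item independently with probability $\rho$.

The algorithm's sample $S$ for a type-$v$ arrival differs from $S'$ only in that one type-$v$ item is always kept. Hence $\rho\,n_v\Pr[S=j]=j_v\Pr[S'=j]$ for every count vector $j$. We also have $p_{uv}(t,n)=\mathbb E[x_{uv}(S)/S_v]$, and $x_{uv}(j)=0$ when $j_v=0$. Together these give

$$z(t,n)=\frac1\ell\,\mathbb E[x(S')\mid n].$$

The bin constraints now give the first halves of (H) and (L).

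When $n=n(t)$, the coordinates of $S'$ are independent Poisson variables with means $\ell\lambda_v$. We obtain the same distribution by keeping each online arrival with probability $\ell$. Under this thinning, an optimal light-only packing retains expected value $\ell\,\mathrm{OPT}^L$, and what remains is feasible for $LP^L(S')$.

Likewise, an optimal heavy-only packing retains expected value $\ell\,\mathrm{OPT}^H$. Keeping only the best surviving item in each bin yields a matching with at least a $1/D$ share of this value. Dividing by $\ell$ proves the second halves of (H) and (L). $\square$

### B.3. Proof of Theorem 1

*Room in the heavy phases.* Fix a bin $u$ and $t\in[\alpha,\eta]$. Apply Lemma 1(ii) to the offers made in $[\alpha,\eta)$, with $g=a$ on that interval and $g=0$ elsewhere. By (H), given $n(t)$, bin $u$ has received no offer with probability at least $e^{-A(t)}$.

*Room in the light phases.* Let $t\ge\eta$. Any light item fits in $u$ if both of the following events occur:

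- $E_1$: bin $u$ receives no offer before time $\eta$.
- $E_2$: the demand offered to $u$ during $[\eta,t)$ is at most $C_u^d/2$ in every dimension $d$.

Apply Lemma 1(i), with $c_v=r_{uv}^d$, to the offers made from time $\eta$ on. By (L), given $n(t)$, the expected demand offered in dimension $d$ is at most $B(t)C_u^d$. Markov's inequality and a union bound give $\Pr[E_2\mid n(t)]\ge(1-2DB(t))^+$. A dimension of zero capacity receives no demand and can be ignored.

Now condition on $n(\eta)$ and on all arrivals and coins in $[\eta,t)$. These determine $n(t)$ and $E_2$. The arrivals and coins in $[\eta,t)$ are independent of everything earlier, so $E_1$ has conditional probability $\Pr[E_1\mid n(\eta)]\ge e^{-A(\eta)}$. Therefore

$$\Pr[E_1\cap E_2\mid n(t)]\ge e^{-A(\eta)}(1-2DB(t))^+.$$

*Total reward.* Use these two bounds as $\sigma(t)$ in Lemma 2, and insert the reward bounds in (H) and (L). Since $b\ge0$ on $[\eta,1)$, we may then drop the positive part of $1-2DB(t)$. The result is $\mathrm{ALG}\ge F^H\mathrm{OPT}^H+F^L\mathrm{OPT}^L$, with $F^H$ and $F^L$ as in (2). The competitive ratio follows from (1) if $\min\{F^H,F^L\}\ge0$, and is trivial otherwise.

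*Closed forms.* In the LP phases, $a$ and $b$ are constant, so

$$e^{-A(\beta)}=q_\alpha^\beta,\qquad\int_\alpha^\beta be^{-A}=f_\alpha^\beta,\qquad B(\theta)=q_\eta^\theta,\qquad\int_\eta^\theta b\,(1-2DB)=f_\eta^\theta.$$

In the other two phases, $a=1/\ell$ has the primitive

$$\Lambda(t)=\begin{cases}\ln(h+t),&t\le1-h,\\h+t-1,&t\ge1-h.\end{cases}$$

Thus (2) factors as stated, with

$$q_\beta^\eta=e^{\Lambda(\beta)-\Lambda(\eta)},\qquad f_\beta^\eta=\frac1D\int_\beta^\eta e^{\Lambda(\beta)-\Lambda(t)}dt,$$

$$f_\theta^1=(1-\theta)(1-2Dq_\eta^\theta)-2D\int_\theta^1\big(\Lambda(t)-\Lambda(\theta)\big)dt.$$

Splitting at $t=1-h$ gives the three cases for $q_\beta^\eta$ and $f_\beta^\eta$. The last integral equals $h^2/2-(1-h-\theta)-(1+h)\ln(h+\theta)$ if $\theta\le1-h$, and $(1-\theta)^2/2$ otherwise. This gives the two cases for $f_\theta^1$. $\square$

## Appendix C: Missing proofs in Section 4

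### C.1. Proof of Proposition 1

Here $0<\Delta,\Delta'<1/2$ and $\ell\equiv1$. Put $Q=e^{-A(\eta)}=q_\alpha^\beta e^{\beta-\eta}$. The closed form gives $F^H\le1-Q$, with equality only if $q_\alpha^\beta=1$. On $[\eta,1)$ we have $0\le b\le a=B'$, so

$$F^L\le Q\int_0^\infty(1-2y)^+dy=Q/4.$$

Hence $\min\{F^H,F^L\}\le1/5$. With $\tau=\ln(5/4)$, this value is attained at $\alpha=\beta=1/2-\tau$ and $\eta=\theta=1/2$. Every maximizer has $Q=4/5$ and $q_\alpha^\beta=1$. It therefore makes no heavy LP offers and has $\eta-\beta=\tau$.

Take one bin and one type of rate $N$, with capacity, demand and reward all equal to $1$. Then $\mathrm{OPT}=1-e^{-N}$. Given the number $K$ of historical items, offers in $[\beta,\eta)$ form a Poisson process of rate $R=N/(K+1)$. We have $\mathbb ER=1-e^{-N}<1$. Using $e^y\ge1+y+(y^+)^2/2$, we obtain

$$\mathrm{ALG}=1-\tfrac45\,\mathbb Ee^{\tau(1-R)}\le\tfrac15-\tfrac25\tau^2\,\mathbb E\big[((1-R)^+)^2\big].$$

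By the central limit theorem, $K\ge N+\sqrt N$ with probability bounded away from zero. On that event $1-R\ge1/(2\sqrt N)$. So $\mathrm{ALG}\le1/5-\Omega(1/N)$, whereas the right side of (3) is $1/5-O(e^{-N/100})$.

For the last claim, take types $1,\dots,m$, each with the same rate, demand and reward as above. We break ties by the modular-sum device familiar from hat-guessing puzzles: match the type congruent to $\sum_vvS_v$ modulo $m$ whenever it is present.

Let $K_v$ be the historical counts. If all are positive and $\sum_vvK_v\not\equiv0\pmod m$, the chosen type is never that of the new item, so nothing is packed. As $N\to\infty$, the residue of $K_1$ modulo $m$ becomes uniform, and this event has probability $1-1/m-o(1)$. $\square$

### C.2. Proof of Proposition 2

For an integer $N$, take $N^2$ bins of capacity $(1,1)$ and the following types, each adjacent to every bin.

| Type | Demand | Class | Reward | Rate |
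|---|---|---|---|---|
| 1 | $(1,3/5)$ | heavy | $N^{-2}$ | $N^3$ |
| 2 | $(1/2,1/2)$ | light | $N^{-2}$ | $N^3$ |
| 3 | $(0,1/2)$ | light | $1$ | $N$ |

Then $\mathrm{OPT}\ge(1-o(1))N$ and $\pi\to1/2$. With $q=e^{-2(\beta-\alpha)/(1-\alpha)}$, we have $F^H\to(1-\alpha)(1-q)/2>0$ and $F^L\to q(1-\eta)/8>0$.

With probability $1-o(1)$, all estimated rates are within a factor of two of the true rates. The heavy LP then sets $x_{u1}=1$ for every $u$. Given the estimates at time $\alpha$, the bins become occupied independently, each with probability bounded away from zero. So, with probability $1-o(1)$, the following hold at time $\eta$:

- at least $3N$ bins are occupied;
- the light LP's supply of type 2 exceeds $2N^2$;
- its supply of type 3 is at most $2N$.

Assume this event. An occupied bin has remaining capacity $(0,2/5)$. The LP can assign it $4/5$ of a type-3 item and no type-2 mass. Since $\frac45\cdot3N>2N$, every feasible solution leaves spare room in some occupied bin. It also leaves spare supply of type 2, because each bin takes at most two units.

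Suppose an optimal solution put type-3 mass in an empty bin. We could move a little of it to an occupied bin and replace it by equal type-2 mass. This is feasible, because in an empty bin the constraint for the second dimension implies that for the first. It strictly increases the value, a contradiction.

Thus type 3 is offered only to occupied bins, where it does not fit. The exceptional event is determined by time $\eta$, so it is independent of later arrivals and contributes $o(N)$ in expected type-3 reward. Types 1 and 2 earn at most $2$ in total. Hence $\mathrm{ALG}=o(N)$. $\square$
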